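# Nested Perspective Formulations and the Approximability of Undirected Network Design with Congestion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the design of undirected networks with splittable flows in which every edge has its own fixed charge and its own congestion cost. The perspective relaxation can be off by a polynomial factor on such problems. We construct a stronger relaxation by applying the perspective operation recursively to series-parallel pieces of the network. Let $n$ be the size of the instance, and suppose that the demands are within a polynomial factor of each other. For quadratic and other fixed-power congestion costs, we obtain randomized algorithms with ratio $O(n^{\varepsilon})$ in polynomial time and ratio $2^{O(\sqrt{\log n\log\log n})}$ in quasi-polynomial time. For hard capacities, queuing delay constraints and arbitrary nondecreasing costs, the same bounds hold when the flow may be scaled down by the same factor. We then show that the square root is the correct exponent. Unless NP has randomized quasi-polynomial algorithms, the factor $2^{\log^{1/2-\varepsilon}n}$ cannot be achieved in quasi-polynomial time for any of these problems, even with a single commodity.

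**Key words.** Mixed-integer nonlinear programming – perspective formulations – network design – hardness of approximation

## 1. Introduction

A standard way to treat fixed charges together with nonlinear operating costs is to replace each on/off component of a model by its convex hull. Günlük and Linderoth [19] showed that the resulting *perspective relaxation* performs very well in computations. One of their applications is network design under queuing delay [6], with a different cost and capacity on every link. They note that a useful relaxation must be both tractable and close to the optimal value. In this paper we ask how close any tractable relaxation or algorithm can be for network design, and we answer the question for undirected networks.

More precisely, let $G=(V,E)$ be an undirected graph, possibly with parallel edges. There are $k$ commodities, each with two distinct terminals and a positive demand. A *routing* sends every demand between its terminals, possibly along several paths, and $f_e$ denotes the total flow on edge $e$. The generic problem is

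$$z^*=\inf\Big\{\sum_{e\in E}g_e(f_e)\ \Big|\ f\text{ is a routing}\Big\}.\tag{1}$$

Each $g_e:\mathbb R_+\to\mathbb R_+\cup\{\infty\}$ is nondecreasing, satisfies $g_e(0)=0$, and can be evaluated in polynomial time. We assume $z^*<\infty$. Two special cases are central:

- *Capacitated design:* $g_e(x)=c_e$ for $0<x\le u_e$, and $g_e(x)=\infty$ for $x>u_e$.
- *Power costs:* $g_e(x)=c_e+r_ex^\alpha$ for $x>0$, where $\alpha>1$ is fixed.

We write $n=|V|+|E|+k$, and $\Delta$ for the ratio of the largest demand to the smallest. The symbol $\log$ denotes the binary logarithm. All running times omit a polynomial factor in the input length.

**Theorem 1.** *For every integer $h\ge1$, a randomized algorithm with expected running time $n^{O(h)}$ finds a routing $f$ for the undirected problem (1) such that*

$$\mathbb E\sum_{e}g_e(f_e/\gamma)\le\gamma\,n^{1/h}z^*,\qquad\text{where }\gamma=(1+\log\Delta)(\log n)^{O(h)}.$$

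If $\Delta$ is polynomially bounded and $h=\lceil\sqrt{\log n/\log\log n}\,\rceil$, then $\gamma n^{1/h}=2^{O(\sqrt{\log n\log\log n})}$. The next theorem shows that the square root cannot be replaced by a smaller power. By *hypothesis (H)* we mean that 3SAT has no bounded-error randomized algorithm running in quasi-polynomial time.

**Theorem 2.** *Fix $\varepsilon>0$ and let $\Gamma=2^{\log^{1/2-\varepsilon}n}$. Under (H), no randomized quasi-polynomial algorithm finds, with probability at least $1/2$, a routing with $\sum_eg_e(f_e/\Gamma)\le\Gamma z^*$. This holds for undirected capacitated design with one commodity. For every constant $\Gamma\ge 1$, the task is NP-hard.*

For power costs, scaling the flow only changes the objective by a bounded factor, and we obtain upper and lower bounds of the same form on the ordinary approximation ratio (Corollary 2).

Polylogarithmic ratios are known for power costs when all edges have the same cost function up to a multiplier [2, 3]. For unrelated edge costs, known ratios grow polynomially with the numerical data [14]. Undirected capacitated design is known to be very hard when capacities must be met exactly [9], but that result does not allow them to be exceeded. To our knowledge, neither an $n^{o(1)}$ guarantee nor a superpolylogarithmic lower bound was known for unrelated power costs, or for arbitrary capacities with violation allowed.

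The model in [19] is stated for directed graphs, and our restriction to undirected graphs is necessary. The directed version of (1) contains directed Steiner forest. That problem is unaffected by scaling the flow, and under (H) it is hard to approximate within $2^{\log^{1-\varepsilon}n}$ [12].

Section 2 develops the relaxation for one commodity with capacities. Section 3 extends the result to (1), and Section 4 proves the lower bound. Section 5 relates the arguments to earlier work. Section 6 treats power costs and queuing delays, and Section 7 concludes.

## 2. A Single Commodity with Capacities

In this section each edge has a cost $c_e\ge0$ and a capacity $u_e>0$, and one unit of flow must be sent from $s$ to $t$. A *design* is a set $F\subseteq E$. It *carries* a collection of demands *with congestion $\theta$* if they have a routing in $F$ with $f\le\theta u$. A design is *feasible* if it carries the demand with congestion 1.

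Let $m\ge4$ be an upper bound on both $|V|$ and $|E|$, and let $L=\lceil6\log m\rceil$. We use the following form of the Chernoff bound [13, Theorem 1.1]. If $X$ is a sum of independent random variables with values in $[0,1]$, then

$$\Pr[X>Lb]\le m^{-6}\qquad\text{whenever }b\ge\max\{1,\mathbb EX\}.\tag{2}$$

### 2.1. A Small Example

Join $s$ to $t$ by $N$ disjoint paths of two edges each. On each path, the first edge is free and has capacity $1/N$. The second has cost 1 and capacity 1. Convexifying each edge gives $f_e\le u_ez_e$ with $0\le z_e\le1$, and this relaxation has value 1. Every design with congestion $\theta$, however, costs at least $N/\theta$.

Quadratic costs behave similarly. Remove the capacity of each first edge and charge $Nf_e^2$ for it instead. The perspective relaxation has value at most 2, whereas a solution that uses $j$ paths costs at least $j+N/j\ge2\sqrt N$.

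In both cases, the amount of flow that can share a fixed charge is limited by other edges. A stronger relaxation must therefore convexify larger pieces of the network. We next identify suitable pieces.

### 2.2. Routes of Bounded Depth

Fix $h\ge1$, and let

$$B=\lceil(2m)^{1/h}\rceil,\qquad q_i=B^{\,i-h}\quad(i=0,\dots,h+1).$$

Thus $q_h=1$ and $q_0\le1/(2m)$.

**Definition 1.** *A level-$i$ route from $a$ to $b$ is a sequence of distinct vertices from $a$ to $b$, together with a step between each two consecutive vertices. A step is either an edge $e$ with $u_e\ge q_i$ or, if $i\ge1$, a bundle. A bundle is a list of $B$ level-$(i-1)$ routes between the two vertices.*

A level-$i$ route describes a way to send $q_i$ units of flow. An edge may occur many times in the recursive expansion of a route $R$. Let $\nu_e(R)$ be the number of occurrences of $e$. Let $w_e(R)$ be their total load, where an occurrence at level $j$ has load $q_j$.

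We will show that every feasible design contains a level-$h$ route for which both vectors are small. The proof uses the following theorem of Räcke.

**Lemma 1 ([25]).** *There is an integer $\rho=O(\log^3m)$ with the following property. For every connected undirected capacitated graph $H$ on at most $m$ vertices, there is a tree $T$ with at most $2m$ edges whose leaves are the vertices of $H$. Each tree edge has the capacity of the cut that it induces in $H$. Any demands between leaves that $T$ carries with congestion $\theta$ are carried by $H$ with congestion $\rho\theta$.*

We first treat a single level.

**Lemma 2.** *Let $H$ be a connected subgraph of $G$, let $0<q\le q'$, and let $\theta\ge1$. Let $D$ be a list of vertex pairs, each with demand $q$, that $H$ carries with congestion $\theta$ under the capacities $\min\{u_e,q'\}$. Then each pair can be joined by a simple path made of edges of $H$ with $u_e\ge q$ and of jumps between arbitrary vertices of $H$, so that:*

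*(i) each edge $e$ is used at most $L\theta\min\{u_e,q'\}/q$ times in total;*

*(ii) $H$ carries all the jumps, each with demand $q$, with congestion $\rho L\theta$ under the capacities $\min\{u_e,q\}$;*

*(iii) there are no jumps if $u_e\ge q$ for every edge of $H$.*

*Proof.* Call an edge *heavy* if $u_e\ge q$ and *light* otherwise. Apply Lemma 1 to $H$ with capacities $\min\{u_e,q\}$, and let $\operatorname{cap}(\tau)$ be the capacity of a tree edge $\tau$. Let $H'$ be the union of $T$ and the heavy edges.

Independently for each pair in $D$, choose one of its flow paths with probability proportional to the flow on it. Replace each light edge of this path by the tree path between its ends. Shorten the resulting walk to a simple path in $H'$.

The expected number of paths that use a heavy edge $e$ is at most $\theta\min\{u_e,q'\}/q$, and this bound is at least 1. A path uses a tree edge $\tau$ only if the original path contained a light edge across the cut of $\tau$. The expected number of such paths is therefore at most $\theta\operatorname{cap}(\tau)/q$.

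Suppose that this last bound is less than 1. Then no heavy edge crosses the cut, since it would contribute $q$ to $\operatorname{cap}(\tau)$. Hence $\tau$ is a bridge of $H'$, and the cut has capacity $\operatorname{cap}(\tau)$ under $\min\{u_e,q'\}$ as well. As $\theta\operatorname{cap}(\tau)<q$, the cut separates no pair of $D$. So none of the simple paths uses $\tau$.

We may therefore apply (2) to every edge of $H'$ that can be used. There are at most $3m$ of them. Hence, for some outcome, each is used at most $L$ times the bound on its expectation. This gives (i).

Declare the maximal subpaths in $T$ to be jumps. The tree carries them with congestion $L\theta$, so Lemma 1 gives (ii). If there are no light edges, no tree edge is ever introduced, which gives (iii). ∎

Let $\theta_i=2(\rho L)^{h-i}$ and

$$\kappa=L\sum_{i=0}^h\theta_i=(\log m)^{O(h)}.$$

**Lemma 3.** *Every feasible design $F$ contains a level-$h$ route $R$ from $s$ to $t$ with $w(R)\le\kappa u$ and $\nu_e(R)\le\kappa B$ for all $e$.*

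*Proof.* The edges with $u_e<q_0$ have total capacity less than $1/2$. Delete them from $F$, and let $H$ be the component containing $s$. By the max-flow min-cut theorem, $H$ has an acyclic unit flow from $s$ to $t$ with $f_e\le\min\{2u_e,1\}$.

For $i=h,\dots,0$ we construct a list $D_i$ of pairs, each with demand $q_i$, that $H$ carries with congestion $\theta_i$ under the capacities $\min\{u_e,q_{i+1}\}$. The list $D_h$ consists of $(s,t)$ alone. Given $D_i$, apply Lemma 2 with $q=q_i$ and $q'=q_{i+1}$. If $i\ge1$, let $D_{i-1}$ contain $B$ copies of every jump. Since $Bq_{i-1}=q_i$, part (ii) shows that $D_{i-1}$ has the required property. For $i=0$ there are no jumps, by part (iii).

Working upward from level 0, replace each jump by the bundle formed from the routes of its $B$ copies. This produces $R$. By part (i), edge $e$ occurs at level $i$ at most $L\theta_iB$ times, with total load at most $L\theta_iu_e$. Summing over $i$ completes the proof. ∎

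### 2.3. An Extended Formulation

We now define polytopes $P_i(a,b)$ of points $\xi=(\nu,w)\in\mathbb R_+^E\times\mathbb R_+^E$ that relax the level-$i$ routes. Each possible step at level $i$ is represented by an arc $\sigma$ and a polytope $Q_\sigma$:

- An edge $e$ with $u_e\ge q_i$ gives two opposite arcs with $Q_\sigma=\{(\mathbf 1_e,q_i\mathbf 1_e)\}$.
- For $i\ge1$, each ordered pair $(a',b')$ of distinct vertices gives a *bundle arc* with
$$Q_\sigma=\{(\nu,w)\in B\cdot P_{i-1}(a',b')\mid w\le\kappa u\}.$$
The arc is omitted if this set is empty.

Let $A_i$ be the set of these arcs, and define

$$P_i(a,b)=\Big\{\sum_{\sigma\in A_i}\xi_\sigma\ \Big|\ y\in[0,1]^{A_i}\text{ is a unit flow from }a\text{ to }b,\quad \xi_\sigma\in y_\sigma Q_\sigma\ \ \forall\sigma\Big\}.$$

Here $y_\sigma$ is a relaxed indicator variable. The condition $\xi_\sigma\in y_\sigma Q_\sigma$ describes the convex hull of the origin and $Q_\sigma\times\{1\}$, which is the perspective operation of [19]. If $Q_\sigma$ is the projection of a bounded polyhedron $\{x\mid Mx\le p\}$, the condition is expressed by $Mx\le y_\sigma p$.

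Each level uses at most $m^2$ systems from the level below. By induction, $P_h(s,t)$ is the projection of a bounded polyhedron with a description of size $m^{O(h)}$. We call the following linear program the *nested perspective relaxation*:

$$\min\{c^Tz\mid(\nu,w)\in P_h(s,t),\ \ \nu\le\kappa Bz,\ \ z\in[0,1]^E\}.\tag{3}$$

**Lemma 4.** *The incidence vector $z$ of every feasible design extends to a feasible point of (3).*

*Proof.* We claim that $(\nu(R),w(R))\in P_i(a,b)$ for every level-$i$ route $R$ from $a$ to $b$ with $w(R)\le\kappa u$. Set $y_\sigma=1$ on the steps of $R$, and $y_\sigma=0$ elsewhere. The vector of an edge step lies in $Q_\sigma$ by definition. By induction, the vector of a bundle is a sum of $B$ points of the convex set $P_{i-1}(a',b')$. Its load is at most $w(R)\le\kappa u$, so it also lies in $Q_\sigma$. The claim and Lemma 3 give the result. ∎

### 2.4. Rounding

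The rounding procedure reserves capacity on edges. Reservations are added when routes are placed in parallel. When steps are placed in series, their coordinatewise maximum suffices. For this reason the number of steps does not affect the congestion.

**Lemma 5.** *Given $(\nu,w)\in P_i(a,b)$ and the values of its auxiliary variables, one can sample $W\in\mathbb R_+^E$ in expected time $m^{O(h)}$ such that:*

*(i) every cut separating $a$ from $b$ has capacity at least $q_i$ under $W$;*

*(ii) $W\le\kappa L^iu$;*

*(iii) $\mathbb EW\le2^iw$, and $\Pr[W_e>0]\le2^i\nu_e$ for all $e$.*

*Proof.* We use induction on $i$. Decompose $y$ into paths and cycles, and choose one path with probability equal to its weight. Arc $\sigma$ is chosen with probability at most $y_\sigma$. We define a vector $W^\sigma$ for each chosen arc and let $W$ be their coordinatewise maximum.

For an edge arc, let $W^\sigma=q_i\mathbf 1_e$, which is at most $u$. At level 0 this is the only case.

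For a bundle arc from $a'$ to $b'$, write $\xi_\sigma=(\nu_\sigma,w_\sigma)$. The point $\xi_\sigma/(By_\sigma)$ lies in $P_{i-1}(a',b')$. Draw $B$ independent samples for this point, and let $S$ be their sum. Each sample is at most $\kappa L^{i-1}u$, and

$$\mathbb ES\le2^{i-1}w_\sigma/y_\sigma\le2^{i-1}\kappa u\le\kappa L^{i-1}u.$$

Apply (2) to $S_e/(\kappa L^{i-1}u_e)$ for each $e$. It follows that $S\le\kappa L^iu$ with probability at least $1/2$. Repeat the experiment until this holds, and set $W^\sigma=S$. The conditioning at most doubles the expectation of any nonnegative variable. Hence, for both kinds of arc,

$$\mathbb EW^\sigma\le2^iw_\sigma/y_\sigma,\qquad\Pr[W^\sigma_e>0]\le2^i\nu_{\sigma,e}/y_\sigma .$$

Multiplying by $y_\sigma$ and summing over $\sigma$ gives (iii). Property (ii) holds by construction. A cut separating $a$ from $b$ separates the ends of some chosen arc $\sigma$. Under $W^\sigma$ it has capacity at least $q_i$, by induction and $q_i=Bq_{i-1}$ in the case of a bundle. This gives (i).

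Each call makes at most $2Bm$ recursive calls in expectation, which gives the running time. ∎

Apply Lemma 5 to an optimal solution of (3), and take the support of $W$ as the design. With Lemma 4 we obtain the following.

**Corollary 1.** *If a feasible design exists, then in expected time $m^{O(h)}$ one can find a design that carries the demand with congestion $\gamma_0=\kappa L^h=(\log m)^{O(h)}$. Its expected cost is at most $2^h\kappa B$ times the value of (3), and hence at most $m^{1/h}(\log m)^{O(h)}$ times the cost of any feasible design.*

## 3. Many Commodities and General Costs

### 3.1. Equal Demands

Suppose that a design carries several commodities. We may select some of them, orient each one arbitrarily, and merge them into one commodity. The design remains feasible. A solution of the merged problem may, of course, connect the wrong terminals to each other. We show that a small number of adaptively chosen merged problems nevertheless suffices.

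**Lemma 6.** *Suppose that a design $F^*$ carries $k$ commodities of equal demand with congestion 1. Then one can find a design that carries them with congestion $O(\gamma_0\log^42k)$, as the union of the results of $O(\gamma_0\log^42k)$ calls to Corollary 1. Each call adds two vertices and at most $2k$ edges to the graph, and has optimal value at most $c(F^*)$.*

*Proof.* Scale the demands to 1. It suffices to route half of the commodities with $O(\gamma_0\log^32k)$ calls and congestion of the same order, and then to repeat on the rest.

Create $2k$ *tokens*, one at each terminal of each commodity. Every token $v$ holds a probability vector $p_v$ indexed by tokens. Initially $p_v$ is the unit vector of $v$. We regard $p_v(x)$ as the amount of fluid that started at $x$ and is now at $v$. Let

$$\operatorname{dist}(v,v')=\tfrac12\|p_v-p_{v'}\|_1 .$$

A commodity is *far* if its two tokens are at distance greater than $1/2$. As long as the number $k'$ of far commodities exceeds $k/2$, we perform the following round.

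*Choosing the merged problem.* Let $\delta=1/(4\log_{5/4}2k)$, and consider only the $2k'$ tokens of far commodities. Pick a remaining token, and let $N_j$ be the set of remaining tokens within distance $j\delta$ of it. Take the least $j\ge0$ with $|N_{j+1}|\le\frac54|N_j|$. Make $N_j$ a cluster, discard $N_{j+1}\setminus N_j$, and continue with the tokens outside $N_{j+1}$.

Since $(5/4)^j\le2k$, every cluster has diameter at most $1/2$. Different clusters are more than $\delta$ apart, and at most a fifth of the tokens are discarded. So at least $3k'/5$ far commodities keep both tokens, and these lie in different clusters.

Color the clusters greedily with two colors so that at least half of these commodities receive both colors. For those commodities, let $U$ contain the tokens of the first color and $U'$ those of the second. Then $|U|=|U'|\ge k/7$, and every token of $U$ is more than $\delta$ from every token of $U'$.

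*Solving it.* Join a new source to the location of each token in $U$ by a free edge of capacity 1. Join a new sink to the tokens of $U'$ in the same way, and ask for a flow of value $|U|$. Together with the new edges, $F^*$ is feasible. After scaling, Corollary 1 returns a design that carries this flow with congestion $\gamma_0$.

Decompose the flow into simple paths and divide it by $\gamma_0$. This gives symmetric weights $\mu_{vv'}\ge0$ between $U$ and $U'$, of total weight $|U|/\gamma_0$, with $\sum_{v'}\mu_{vv'}\le1$ for each token $v$. The original edges of the returned design carry the demands $\mu$ with congestion 1.

*Mixing.* Update all vectors simultaneously by

$$p_v\leftarrow\Big(1-\sum_{v'}\mu_{vv'}\Big)p_v+\sum_{v'}\mu_{vv'}\,\frac{p_v+p_{v'}}2 .$$

This moves $\mu_{vv'}/2$ units of fluid in each direction between $v$ and $v'$. After $r$ rounds, the union of the designs therefore carries, with congestion $r$, a demand of $p_v(x)$ from $x$ to $v$ for all $x$ and $v$ at once.

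*The number of rounds.* Let $\operatorname{Ent}$ denote entropy in natural units. Pinsker's inequality, applied to each of $p_v$ and $p_{v'}$ against their average, gives

$$2\operatorname{Ent}\Big(\frac{p_v+p_{v'}}2\Big)-\operatorname{Ent}(p_v)-\operatorname{Ent}(p_{v'})\ge\operatorname{dist}(v,v')^2 .$$

By concavity of entropy, each round increases $\sum_v\operatorname{Ent}(p_v)$ by at least $\delta^2k/(7\gamma_0)$. This sum lies between 0 and $2k\ln2k$. Hence the number of rounds is $r=O(\gamma_0\log^32k)$.

When the process stops, at least half of the commodities are not far. If $v$ and $v'$ are the tokens of one of them, then $\sum_x\min\{p_v(x),p_{v'}(x)\}\ge1/2$. For every $x$, send $\min\{p_v(x),p_{v'}(x)\}$ from $v$ back to $x$, and then from $x$ to $v'$. Each token belongs to one commodity, so no fluid flow is used twice. Scaling by at most 2 routes all these commodities with congestion $2r$. ∎

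### 3.2. Arbitrary Nondecreasing Costs

*Proof of Theorem 1.* Divide the commodities into $J\le1+\log\Delta$ classes, each with demands in some interval $[d,2d)$. Fix a class, and let $\tau=d/(2|E|)$. Replace each edge $e$ by parallel copies, one for each integer $j\ge0$ with $2^j\tau\le kd$ and $g_e(2^j\tau)<\infty$. Copy $j$ has capacity $4\cdot2^j\tau$ and cost $g_e(2^j\tau)$. Give every commodity of the class demand $d$. In the calls made by Lemma 6 on this instance we can take $m=O(n\log n)$.

Let $f^*$ be any routing of finite cost for (1). Keeping $d$ units of each commodity in the class, on simple paths, gives loads $f'_e\le\min\{f^*_e,kd\}$. The edges with $f'_e<\tau$ carry at most $d/2$ in total. Delete the paths through them, and rescale each commodity by at most 2. The new load on $e$ is at most $2f'_e$, and it is zero if $f'_e<\tau$.

For each edge with $f'_e\ge\tau$, select the largest copy with $2^j\tau\le f'_e$. Its capacity is at least $2f'_e$ and its cost is at most $g_e(f^*_e)$. So the capacitated instance has optimal value at most $z^*$.

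Lemma 6 now gives a design with congestion $\gamma_1=(\log n)^{O(h)}$ and expected cost at most $n^{1/h}(\log n)^{O(h)}z^*$. Let $x_e$ be the largest value $2^j\tau$ among the copies of $e$ in this design, or 0 if there is none. Then $\sum_eg_e(x_e)$ is at most the cost of the design. The copies of $e$ in the design have total capacity at most $8x_e$. The true demands of the class can therefore be routed with load at most $16\gamma_1x_e$ on $e$.

Let $f$ be the sum of these routings over all classes. If $\gamma\ge16\gamma_1J$, then $f_e/\gamma$ is at most the largest of the $J$ values $x_e$. Hence $\sum_eg_e(f_e/\gamma)$ is at most the total cost of the $J$ designs. A suitable $\gamma=(1+\log\Delta)(\log n)^{O(h)}$ gives the theorem. ∎

## 4. A Lower Bound with the Same Exponent

A *label cover* instance has two vertex sets $X$ and $Y$, a label set $\Sigma$, and a list $C$ of constraints. Each constraint joins some $x\in X$ to some $y\in Y$ and specifies which pairs of labels it accepts. The instance is *regular* if all vertices on the same side lie in equally many constraints. We use the following standard consequence of the PCP theorem and parallel repetition.

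**Lemma 7 ([4, 16, 27]).** *Given a 3SAT formula of size $N$ and an integer $\ell\ge1$, one can construct a regular label cover instance in time $N^{O(\ell)}$ with the following properties. If the formula is satisfiable, some labeling satisfies every constraint. Otherwise, no labeling satisfies more than a $2^{-\ell}$ fraction of them.*

### 4.1. A Recursive Network

Let $h\ge2$ be even, let $\Lambda=2^{h/2}$, and take the instance of Lemma 7 with $\ell=9h+10$. The network $G_0$ is a single edge between its two terminals, with cost 1 and capacity 1. For $j\ge1$, the network $G_j$ has terminals $s$ and $t$ and consists of the following parts:

- An *entry edge* $ss'$ with cost 1 and capacity 1.
- For each $x\in X$, a free edge $s'x$ of capacity $1/|X|$. For each $a\in\Sigma$, a *label edge* from $x$ to a new vertex $(x,a)$, with cost and capacity $1/|X|$.
- For each $y\in Y$, a free edge $ty$ of capacity $1/|Y|$. For each $b\in\Sigma$, a label edge from $y$ to a new vertex $(y,b)$, with cost and capacity $1/|Y|$.
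- For each constraint $xy$ and each pair $(a,b)$ that it accepts, a copy of $G_{j-1}$ with terminals $(x,a)$ and $(y,b)$. All costs and capacities in the copy are divided by $|C|$.

If the formula is unsatisfiable, a cheap design can still connect $s$ to $t$, because flow can move back and forth through the copies. Most of the flow must then cross three copies instead of one. This loss compounds over the levels.

**Lemma 8.** *(i) If the formula is satisfiable, $G_h$ has a unit flow $f\le u$ with $\sum_ef_e=5h+1$ whose support costs $3h+1$.*

*(ii) Otherwise, every design in $G_h$ that carries a flow of value $\varphi$ with congestion $\Lambda$ costs at least $\Lambda\varphi$.*

*Proof.* (i) Fix a labeling that satisfies all constraints. For each constraint, send $1/|C|$ units through the label edges of its two ends and, recursively, through the corresponding copy. Regularity ensures that the capacities are respected. Each level adds 3 to the cost and 5 to $\sum_ef_e$.

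(ii) We prove the following by induction on $j\le h$: a design $F$ in $G_j$ that carries a flow of value $\varphi>0$ with congestion $\Lambda$ satisfies

$$c(F)\ge2^j\varphi/\Lambda.\tag{4}$$

All the flow passes through one edge of cost 1 and capacity 1. Thus $\varphi\le\Lambda$ and $c(F)\ge1$, which proves the case $j=0$.

Let $j\ge1$ and suppose that (4) fails. Since $2^j\le\Lambda^2$, we have $1\le c(F)<\Lambda\varphi\le\Lambda^2$. In particular, $\varphi>1/\Lambda$.

Each copy $P$ of $G_{j-1}$ meets the rest of the network only at its terminals. It transmits a net amount $\varphi_P$ between them in one direction, where $0\le\varphi_P\le\Lambda/|C|$. Costs and capacities were scaled by the same factor, so induction gives

$$c(F\cap P)\ge2^{j-1}\varphi_P/\Lambda.\tag{5}$$

Treat each copy as a single edge, and decompose the net flow into simple paths and cycles. The copies form an $s$–$t$ cut, so every path uses an odd number of them. Call a path *direct* if it uses exactly one. A direct path has the form

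$$s,\ s',\ x,\ (x,a),\ (y,b),\ y,\ t,$$

and both of its label edges are in $F$.

For $v\in X\cup Y$, let $\Sigma_v$ be the set of labels whose edges at $v$ belong to $F$. Call $v$ *large* if $|\Sigma_v|>M$, where $M=4\Lambda^4$. Since $c(F)<\Lambda^2$, the free edges at large vertices have total capacity at most $\Lambda^2/M$. Direct paths through large vertices therefore carry at most $\Lambda^3/M=1/(4\Lambda)$.

Now consider the constraints $xy$ that have no large end and accept some pair in $\Sigma_x\times\Sigma_y$. Choosing a label independently and uniformly from each nonempty $\Sigma_v$ satisfies each of them with probability at least $M^{-2}$. So there are at most $M^22^{-\ell}|C|$ such constraints. For each one, direct paths can use at most $M^2$ copies. The remaining direct paths thus carry at most

$$M^4\,2^{-\ell}\Lambda=1/(4\Lambda).$$

In total, direct paths carry at most $1/(2\Lambda)<\varphi/2$. Every other path uses at least three copies, so $\sum_P\varphi_P\ge2\varphi$. Summing (5) over $P$ gives (4), a contradiction. Taking $j=h$ in (4) proves (ii). ∎

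### 4.2. Choice of Parameters

*Proof of Theorem 2.* The network $G_h$ has size $n\le N^{O(h^2)}$ and can be built within the same time bound. Choose an integer $a$ with $a/(2a+1)>1/2-\varepsilon$, and let $h=2\lceil\log^aN\rceil$. The construction then takes quasi-polynomial time, and $\log n=O(h^{2+1/a})$. Consequently

$$\Gamma=2^{\log^{1/2-\varepsilon}n}=2^{o(h)},\tag{6}$$

and $\Gamma(3h+1)<\Lambda$ for large $N$.

If the formula is satisfiable, a routing as in the theorem has congestion at most $\Gamma\le\Lambda$, and its support costs less than $\Lambda$. If the formula is unsatisfiable, no such routing exists, by Lemma 8(ii). The algorithm would therefore decide 3SAT in randomized quasi-polynomial time.

For constant $\Gamma$, a constant $h$ suffices, and the reduction runs in polynomial time. ∎

## 5. Connections to Earlier Work

### 5.1. Perspective Formulations

The perspective operation comes from disjunctive programming [5, 8]. It was developed for indicator variables by Frangioni and Gentile [17] and by Günlük and Linderoth [19]. In those papers the indicators are part of the given model. In (3) they belong to bundles, which the model does not mention. Lemma 3 is what makes it valid to introduce them.

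Trading a factor $n^{1/h}$ against a running time $n^{O(h)}$ is familiar from directed Steiner tree [11]. The top-down sampling in Lemma 5 is in the spirit of Garg, Konjevod and Ravi [18]. Lemma 2 combines Räcke's tree with the path rounding of Raghavan and Thompson [26].

### 5.2. Algorithms for Network Design

Andrews, Antonakopoulos and Zhang [2] reduce power costs to capacitated design and exploit the resulting common capacity scale; see also [3]. Chan et al. [10] give a constant ratio for minimizing $s$–$t$ effective resistance under a budget, when all costs and resistances are equal to 1. For arbitrary capacities that must be met exactly, the knapsack cover inequalities of Carr et al. [7] give ratios that can be linear in the number of edges.

Lemma 6 adapts the cut-matching game of Khandekar, Rao and Vazirani [23]. It uses the entropy potential of [22] and the ball growing of [24]. The usual game builds an expander on all terminals. Here $F^*$ need not support an expander, so every query is restricted to an orientation of some of the given commodities.

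### 5.3. Hardness of Network Design

One level of the network in Section 4 is essentially the label cover reduction for directed fixed-charge flow of Even, Kortsarz and Slany [15]. Chakrabarty et al. [9] obtained label cover hardness in undirected graphs with exact capacities, and Hajiaghayi et al. [20] gave a reduction from group Steiner tree. For effective resistance with general costs and resistances, [10] proves hardness $2-\varepsilon$ under the small-set expansion hypothesis.

Charging unintended undirected paths for their length appears in Andrews [1]. Amplifying a gap by substituting a graph for its own edges appears in Karger, Motwani and Ramkumar [21]. The substitution works here because (4) bounds the cost per unit of flow for every flow value.

## 6. Applications

### 6.1. Quadratic and Power Costs

Fix a rational $\alpha>1$, and let $g_e(x)=c_e+r_ex^\alpha$ for $x>0$, with arbitrary $c_e,r_e\ge0$. For $\alpha=2$ and one unit demand, the objective is the construction cost plus the effective resistance between the terminals. Irrational values may be rounded up to powers of two, which affects only constant factors.

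**Corollary 2.** *Consider undirected network design with power costs.*

*(i) If $\Delta\le n^{O(1)}$, there are randomized algorithms with expected ratio $O(n^\varepsilon)$ in polynomial time, for each fixed $\varepsilon>0$, and with expected ratio $2^{O(\sqrt{\log n\log\log n})}$ in quasi-polynomial time.*

*(ii) Even with one commodity, it is NP-hard to approximate $z^*$ within any constant. Under (H), it cannot be approximated within $2^{\log^{1/2-\varepsilon}n}$ in quasi-polynomial time, for any fixed $\varepsilon>0$.*

*Proof.* (i) Since $g_e(x)\le\gamma^\alpha g_e(x/\gamma)$, Theorem 1 gives the ratio $\gamma^{\alpha+1}n^{1/h}$. Take $h=\lceil2/\varepsilon\rceil$ or $h=\lceil\sqrt{\log n/\log\log n}\,\rceil$.

(ii) In $G_h$, remove the capacities and set $r_e=u_e^{1-\alpha}$. If the formula is satisfiable, the flow of Lemma 8(i) has $r_ef_e^\alpha\le f_e$. Hence $z^*\le8h+2$.

Suppose that the formula is unsatisfiable, and consider any unit flow. An edge with $f_e>\Lambda u_e$ costs at least $\Lambda^{\alpha-1}f_e$. If such edges carry at least $1/2$ in total, the cost is at least $\Lambda^{\alpha-1}/2$. Otherwise, deleting the paths through them leaves a flow of value at least $1/2$ with congestion $\Lambda$. By Lemma 8(ii), its support costs at least $\Lambda/2$.

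The two cases differ by a factor $2^{\Omega(h)}$. The claims follow by taking $h$ constant, or as in (6). ∎

Part (ii) concerns the optimal value, so it also applies to lower bounds. Under (H), no strengthening of the perspective relaxation that can be constructed and solved in quasi-polynomial time has a polylogarithmic gap on all quadratic instances.

### 6.2. Network Design with Congestion Constraints

The undirected version of the model in [19, Section 5.2] asks for a cheapest design that admits a routing with

$$f_e<u_e\ \ \forall e,\qquad\sum_eD_e(f_e)\le\beta,\qquad\text{where }D_e(x)=\frac{r_ex}{1-x/u_e}.\tag{7}$$

We assume that $r_e,\beta>0$ and that the instance is feasible, with optimal cost $c^*$. A *$\Gamma$-approximate design* costs at most $\Gamma c^*$ and satisfies (7) for the demands divided by $\Gamma$.

**Corollary 3.** *(i) If $\Delta\le n^{O(1)}$, a $\Gamma$-approximate design can be found with probability at least $1/2$. One can take $\Gamma=O(n^\varepsilon)$ in expected polynomial time, or $\Gamma=2^{O(\sqrt{\log n\log\log n})}$ in expected quasi-polynomial time.*

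*(ii) Even with one commodity and $r_e=1$ for all $e$, finding a $\Gamma$-approximate design is NP-hard for every constant $\Gamma\ge1$. Under (H), it cannot be done in quasi-polynomial time for $\Gamma=2^{\log^{1/2-\varepsilon}n}$.*

*Proof.* (i) Among the numbers $0$ and $2^jc_e$, for $e\in E$ and $0\le j\le\lceil\log|E|\rceil$, there is a value $Z$ with $c^*\le Z\le2c^*$. For each candidate $Z$, define

$$g_e(x)=c_e/Z+D_e(x)/\beta\quad\text{for }0<x<u_e,$$

and $g_e(x)=\infty$ for $x\ge u_e$. Here $0/0=0$, and $c_e/0=\infty$ if $c_e>0$. Candidates for which the algorithm meets an infeasible subproblem are skipped.

For the correct $Z$, problem (1) has value at most 2. Let $M=4\gamma n^{1/h}$. By Theorem 1 and Markov's inequality, with probability at least $1/2$ we find a routing $f$ with $\sum_eg_e(f_e/\gamma)\le M$. Its support costs at most $2Mc^*$. Each $D_e$ is convex and vanishes at 0, so $f/(\gamma M)$ satisfies (7).

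Among all candidates whose routing meets the bound $M$, return the cheapest support. This gives $\Gamma=2\gamma M$, and $h$ is chosen as in Corollary 2.

(ii) Use $G_h$ with doubled capacities, $r_e=1$ and $\beta=10h+2$. If the formula is satisfiable, the flow of Lemma 8(i) has $D_e(f_e)\le2f_e$, so $c^*\le3h+1$. A $\Gamma$-approximate design then costs at most $\Gamma(3h+1)$ and carries a unit flow with congestion $2\Gamma$ under the original capacities. When $\Gamma(3h+1)<\Lambda$, Lemma 8(ii) shows that such a design certifies satisfiability. We conclude as in Section 4.2. ∎

## 7. Conclusions

For undirected network design with splittable flows, unrelated edge costs and polynomially related demands, the best factor achievable in quasi-polynomial time is $2^{(\log n)^{1/2\pm o(1)}}$, assuming (H). For power costs this is an ordinary approximation ratio. For capacities and queuing delays it applies to cost and throughput together. Convexifying individual edges can lose a polynomial factor, while about $\sqrt{\log n/\log\log n}$ nested applications of the same operation lead to the optimal exponent.

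The formulation (3) is large, and we make no claim about its computational performance. Two questions remain open: whether a factor $n^{o(1)}$ can be reached in polynomial time, and whether the dependence on $\log\Delta$ in Theorem 1 can be removed.
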